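\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[most]{tcolorbox}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtcolorbox{modelbox}{colback=gray!7,colframe=gray!35,boxrule=0.6pt,arc=1mm}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\KL}{KL}

\title{Sorting from Counterexamples under Partial Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner must find an unknown linear extension of a known partial order. It
repeatedly proposes a complete ranking and is shown a pair that is claimed to be
misordered. Up to $k$ of these claims are false. For a partial order with $L$
linear extensions and width $w$, Alon, Moran and Moran showed that the number of
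queries needed lies between $\Omega(\log L+wk)$ and $O(w\log L+wk)$, and asked
whether it is determined by $L$ and $w$. We prove that for every partial order
and every $k$ it is
\[
    (\log L+wk)^{1+o(1)}.
\]
The learner is deterministic and does not know $k$. Thus, up to a subpolynomial
factor, the cost of the missing information and the cost of the lies add. We
also show that additivity fails by a polynomial factor for general classes of
rankings. The upper bound rests on a game in which one arc is selected from each
of a sequence of short directed cycles. We solve this game by cut sparsification
and an online clustering procedure based on maximum-entropy routing.
\end{abstract}

\section{Introduction}

Suppose that each of $w$ departments has ranked its own applicants for a
fellowship, and an administrator must merge the lists into the order preferred
by the dean. The dean looks at each draft and objects to one pair of applicants.
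Now and then the objection is mistaken. The departmental lists should help in
two ways. They leave fewer possible outcomes, and they make mistakes easier to
expose: any contradictory set of objections contains a contradictory subset of
size at most $w$. Can the administrator obtain both benefits at once?

\begin{modelbox}
\textbf{Sorting from counterexamples under partial information \cite{AMM}.}
A partial order $P$ on $n$ items is known, and a linear extension $\pi^\star$ of
$P$ is hidden. In each round:
\begin{enumerate}[leftmargin=22pt,itemsep=2pt,topsep=4pt]
\item The learner queries a linear order $\pi$.
\item The oracle either accepts, which it may do only if $\pi=\pi^\star$, or
names a pair of items and claims that $\pi$ orders it wrongly.
\end{enumerate}
A false claim is a \emph{lie}. The oracle tells at most $k$ lies, and the
interaction ends when it accepts.
\end{modelbox}

Let $Q(P,k)$ be the least worst-case number of queries of a deterministic
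learner. Let $L$ be the number of linear extensions of $P$ and let $w$ be its
width, the size of a largest antichain. We assume $w\ge2$ throughout.

Alon, Moran and Moran \cite{AMM} proved that $Q(P,k)=\Theta(n\log n+nk)$ when
$P$ is an antichain. For general $P$ they observed \cite[Section~6]{AMM} that
$Q(P,0)=\Theta(\log L)$ and that
\begin{equation}\label{eq:known}
    \Omega(\log L+wk)\;\le\;Q(P,k)\;\le\;O(w\log L+wk).
\end{equation}
They asked for the order of $Q(P,k)$, and whether it involves parameters of $P$
other than $L$ and $w$.

Each of their two methods gives one of the two benefits. Weighted majority with
a threshold near $1-1/w$ pays $O(w)$ queries per lie, but also pays order $w$
per bit of information. Querying a centroid pays $O(1)$ per bit, but it needs a
convex loss. Such a loss charges a lie according to the distance between its two
items in the target, and this distance can be of order $n$ however small the
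width is. The resulting gap is polynomial. For $\sqrt n$ lists of length
$\sqrt n$ and $k=\sqrt n$ lies, the lower bound is of order $n\log n$, while the
best of the upper bounds is of order $n^{3/2}$.

\subsection{Our Results}

Our main result is that the lower bound in \eqref{eq:known} is nearly attained
for every partial order.

\begin{theorem}\label{thm:main}
For every partial order with $L$ linear extensions and width $w$, there is a
deterministic learner that does not know $k$ and makes at most
\[
    q\cdot(\log L+wk),
    \qquad\text{where}\quad
    q=2^{O((\log\log N)^3)}\quad\text{and}\quad N=\max\{16,\log L\},
\]
queries, all of them linear extensions of $P$. Consequently, uniformly in $P$
and $k$,
\[
    Q(P,k)=(\log L+wk)^{1+o(1)}.
\]
\end{theorem}

In the example above, the bound improves from $n^{3/2}$ to $n^{1+o(1)}$. In
general, no parameter of $P$ other than $L$ and $w$ can affect the complexity by
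more than a factor $O(\min\{w,q\})$. The question in \cite{AMM} asks for the
complexity up to a constant factor, and we do not reach that precision.

\paragraph{General classes of rankings.}
One might expect Theorem~\ref{thm:main} to follow from a general principle,
namely that the complexity with $k$ lies is about the complexity with none, plus
$k$ times the long-run cost of a lie. Our second result rules this out. For a
class $\mathcal H$ of rankings, define $Q(\mathcal H,k)$ as above, with the
target taken from $\mathcal H$ and arbitrary linear orders allowed as queries.

\begin{theorem}\label{thm:separation}
For infinitely many $h$ there is a class $\mathcal H$ of rankings of $h^4/2$
items such that
\[
    Q(\mathcal H,0)=O(h^{5/2}\log h)
    \qquad\text{and}\qquad
    \limsup_{k\to\infty}\frac{Q(\mathcal H,k)}{k}=O(h),
\]
but $Q(\mathcal H,k)\ge h^3/4$ for $k=h^{3/2}$.
\end{theorem}

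At this value of $k$ the complexity exceeds $Q(\mathcal H,0)+hk$ by a factor
$\Omega(\sqrt h/\log h)$.

\paragraph{Computational aspects.}
Only queries are counted here. The learner in Theorem~\ref{thm:main} is obtained
by backward induction in a finite game, and we make no claim about its running
time.

\paragraph{Organization of the paper.}
Section~\ref{sec:overview} explains the proofs informally, and
Section~\ref{sec:related} describes earlier work. The two theorems are proved in
Sections~\ref{sec:posets} and~\ref{sec:classes}. Section~\ref{sec:open} lists
open questions.

\section{Proof Overview}\label{sec:overview}

\subsection{Partial Orders}

\paragraph{Exchanging the roles of the players.}
Think of a counterexample as an arc $a\to b$, asserting that $a$ precedes $b$.
If the oracle has a good answer to every query, then its good answers, together
with $P$, contain a directed cycle. A shortest such cycle gives a cycle on an
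antichain, of length at most $w$. It therefore suffices to study a game in which
an adversary presents short cycles and a selector picks one arc from each. The
selector wants every linear extension to violate many of the picked arcs.

Every linear order violates an arc of every cycle. So after $T$ uniformly random
picks, a fixed order violates at least $T/w$ of them in expectation. A union
bound over all linear extensions requires $T\approx w\log L$, which recovers the
upper bound in \eqref{eq:known}. We need to make do with $T$ close to $\log L$.

\paragraph{One cut.}
A cycle that meets both a set $S$ and its complement has an arc entering $S$. If
$S$ is a prefix of the target, this arc is a lie. The methods of cut
sparsification give a sampling rule that finds such arcs at a rate of about
$1/w$, for all $S$ simultaneously. On $m$ vertices it wastes only about $m$
rounds, up to logarithmic factors.

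This does not finish the proof, because different cycles may cross different
prefixes, and we cannot sum over the prefixes: a single lie may cross all of
them. We instead distribute the cycles among \emph{groups}, run the rule
separately in each group, and use one prefix per group. The groups must be
formed online and must work for every target.

\paragraph{Online clustering.}
We give a procedure that rejects a small fraction of the cycles and labels the
others. It is guided by a graph with one edge for each rejected cycle. Every
vertex spreads one unit of flow through this graph as widely as the capacities
allow, and a cycle is labelled according to where its vertices send their flow.
If a partition of the vertices splits few rejected cycles, then little flow
crosses it, so each label is tied to a single part. Measuring the spread by
entropy makes the flows stable, and this keeps the average number of labels per
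vertex small.

\paragraph{Squaring the number of intervals.}
Suppose we can handle a division of the target into $R$ intervals. To handle
$R^2$ intervals, merge them into $R$ coarse ones and cluster the cycles. One
recursive call, on the rejected cycles, deals with the coarse intervals. Each
label is then tied to one coarse interval, and a recursive call for that label
deals with the $R$ intervals inside it. The recursion has depth only
$\log\log N$, which accounts for the form of $q$.

\subsection{General Classes}

The class in Theorem~\ref{thm:separation} is built from many disjoint cycles.
The target belongs to one of $h$ families, and can dodge a limited number of
counterexamples aimed at its family. Each counterexample concerns just one
family, so learning is slow. However, on a $1/\sqrt h$ fraction of the cycles
the target is unable to dodge. Against a truthful oracle, the learner uses these
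cycles to eliminate most families quickly. A few lies neutralize them.

\section{Related Work}\label{sec:related}

\paragraph{Sorting from counterexamples.}
The closest work is \cite{AMM}, from which we take the model, the question and
the lower bound. Without lies, the bound $\Theta(n\log n)$ was proved by Bei,
Chen and Zhang \cite{BCZ} in their study of trial and error. Oki and Sakaue
\cite{OS} combine centroids with restarts for a related problem in inverse
optimization; in our setting restarts give $O((k+1)\log L)$.
Emamjomeh-Zadeh and Kempe \cite{EK} learn rankings under noise when the feedback
concerns adjacent or consecutive items. Additive bounds in the number of lies
are known for binary search \cite{RMKWS} and for contextual search \cite{PPS}.

\paragraph{Sorting under partial information.}
When the learner chooses the comparisons, $O(\log L)$ of them suffice, by the
theorem of Kahn and Saks \cite{KS}. Setting aside a longest chain, as we do in
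Section~\ref{sec:finish}, is a standard step in this area \cite{CFJJM}.

\paragraph{Equivalence queries.}
The model is a case of learning from equivalence queries \cite{Angluin}. General
upper bounds there multiply $\log|\mathcal H|$ by a Helly-type parameter
\cite{BCGS}, as does the upper bound in \eqref{eq:known}. The class in
Section~\ref{sec:classes} encodes a multiclass problem with bandit feedback, a
setting studied with a bounded number of errors in \cite{FHMM}.

\paragraph{Sparsification and clustering.}
Lemma~\ref{lem:sampling} adapts cut sparsification \cite{BK} by
Nagamochi--Ibaraki forests \cite{NI,FHHP} to adaptively chosen cycles with one
sample per cycle. For sparsification of balanced digraphs see \cite{CCPS}.
Certifying clusters by flows goes back to Leighton and Rao \cite{LR}, and
lengthening edges as they are used goes back to Shahrokhi and Matula \cite{SM}.
Dynamic expander hierarchies \cite{GRST} serve a purpose similar to that of
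Lemma~\ref{lem:clustering}. Its proof uses the dyadic argument of Rademacher and
Menshov, ball growing \cite{AP}, and the logarithmic method \cite{BS}. The
square-root recursion is in the style of van Emde Boas \cite{vEB}.

\section{Partial Orders}\label{sec:posets}

In this section we prove Theorem~\ref{thm:main}. We write $\log$ for the binary
logarithm. It is convenient to redefine $N$ slightly, and we put
\[
    N:=\max\{N_0,\lceil\log L\rceil+1\},\qquad \tau:=\lceil2\log N\rceil,
\]
where $N_0$ is a sufficiently large absolute constant. This affects only the
constant implicit in $q$. Every ordering of an antichain occurs in some linear
extension, so $L\ge w!\ge2^{w-1}$. Hence $w\le N$ and $N=O(\log L)$.

A linear order \emph{violates} the arc $a\to b$ if it places $b$ before $a$. We
record a counterexample as the arc violated by the query. It is then a lie
exactly when the target also violates it. A partition \emph{splits} a set if the
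set meets at least two parts. A set $S$ splits a set that meets both $S$ and its
complement.

\subsection{From Queries to Cycles}

\begin{modelbox}
\textbf{The cycle game.}
In each of $T$ rounds, an adversary who knows all previous moves presents a
directed cycle $a_1\to\cdots\to a_r\to a_1$, with $r\ge2$, whose vertices are
distinct and form an antichain of $P$. The selector picks one of its arcs.
\end{modelbox}

For a linear extension $\pi$, let $k(\pi)$ be the number of rounds in which the
picked arc is violated by $\pi$.

\begin{proposition}\label{prop:game}
There are $T\le2^{O((\log\log N)^3)}\log L$ and a randomized selector such that,
against every deterministic adversary, with probability at least $1/2$ every
linear extension $\pi$ satisfies $k(\pi)>(\log L)/w$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}, assuming
Proposition~\ref{prop:game}]
Put $k_0=(\log L)/w$. Consider sequences of at most $T$ arcs, each joining two
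incomparable items. Call a sequence of length $T$ \emph{bad} if some linear
extension violates at most $k_0$ of its terms. Call a shorter sequence $s$ bad
if every linear extension violates some arc $e$ for which $se$ is bad.

Suppose that the empty sequence is bad. We construct an adversary that maintains
a bad sequence $s$. While $s$ has length less than $T$, no linear extension
respects all the arcs $e$ for which $se$ is bad. Together with $P$, these arcs
therefore contain a directed cycle. In other words, they include arcs
$a_i\to b_i$, indexed cyclically by $i=1,\dots,r$, with
\[
    b_i\le_P a_{i+1}\qquad\text{for all }i.
\]
Choose such arcs with $r$ minimal. Then $r\ge2$, since $a_1$ and $b_1$ are
incomparable. If $a_i\le_Pa_j$ with $i\ne j$, then $b_{i-1}\le_Pa_j$, and the
arcs indexed by $j,j+1,\dots,i-1$ contradict minimality. So the $a_i$ are
distinct and form an antichain.

The adversary presents $a_1\to\cdots\to a_r\to a_1$. If the selector picks
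$a_i\to a_{i+1}$, the adversary appends $a_i\to b_i$ to $s$. Any linear
extension that violates the picked arc also violates the appended one. After $T$
rounds, some linear extension $\pi$ thus has $k(\pi)\le k_0$, whatever the
selector did. This contradicts Proposition~\ref{prop:game}.

Hence the empty sequence is not bad. By definition, the learner can then query
linear extensions in such a way that its sequence of counterexamples never
becomes bad. A counterexample on a comparable pair is necessarily a lie, and is
not recorded. Once $T$ counterexamples have been recorded, more than $k_0$ of
them are lies, and the learner starts afresh. The number of queries is at most
\[
    T(1+k/k_0)+k+1=\frac{T}{\log L}\,(\log L+wk)+k+1.
\]
The last assertion of the theorem follows from the lower bound in
\eqref{eq:known}.
\end{proof}

The rest of the section proves Proposition~\ref{prop:game}.

\subsection{Sampling within a Group}

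We use the following standard bound.

\begin{lemma}\label{lem:martingale}
For each round $t$, let $E_t$ be an event determined by the end of that round,
and let $p_t$ be its probability conditioned on everything preceding the
selector's $t$-th choice. Let $\mu=\sum_tp_t$, and let $Y$ be the number of
these events that occur. Then $\Pr[\mu/2>Y+a]\le e^{-a}$ for every $a\ge0$.
\end{lemma}

\begin{proof}
The conditional expectation of $\exp(-\mathbf 1_{E_t})$ is
$1-(1-1/e)p_t\le e^{-p_t/2}$. Hence $\E e^{\mu/2-Y}\le1$, and Markov's
inequality applies.
\end{proof}

Consider a process with at most $N^2$ rounds. In each round at most one directed
cycle arrives. It has length between $2$ and $w$, at most one of its arcs is
\emph{marked}, and it is assigned to a \emph{group}. Each group has a
\emph{capacity} $m\le N$, announced with its first cycle, which bounds the
number of distinct vertices in all its cycles. All of this may depend on the
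earlier picks.

\begin{lemma}\label{lem:sampling}
There are $\lambda=O(\log^3N)$ and a rule that defines a distribution $p$ on the
arcs of each arriving cycle, with the following property. Suppose that each
unmarked arc $e$ is picked with conditional probability at least $p(e)/2$. Then,
with probability at least $3/4$, for every group and every set $S$, the number
of cycles of the group split by $S$ is at most
\[
    \lambda m+2b+160\,wY\log N.
\]
Here $m$ is the capacity of the group, $b$ counts its cycles whose marked arc
enters $S$, and $Y$ counts its cycles from which an unmarked arc entering $S$
was picked.
\end{lemma}

\begin{proof}
Put
\[
    B=\lceil10^4\log^2N\rceil,\qquad M=BwN,\qquad K=4BwM.
\]
Since $N\ge N_0$, we have $K\le N^4$.

\paragraph{The rule.}
Number the vertices of a group by first appearance, so that they lie in $[m]$.
The group keeps forests $F_1,\dots,F_K$ on $[m]$. Initially the first $Bw$ of
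them are spanning stars and the others have no edges. For an arc $e$, let
$\kappa(e)$ be the number of forests in which its ends are connected. To
\emph{insert a copy} of $e$, add it as an edge to $F_{\kappa(e)+1}$, or discard
it if $\kappa(e)=K$. This preserves the property that vertices connected in
$F_{j+1}$ are connected in $F_j$.

When a cycle $C$ arrives, use the current values of $\kappa$ to define
\[
    \sigma=\sum_{e\in C}\frac1{\kappa(e)},\qquad
    \phi=\min\Bigl\{M,\Bigl\lfloor\frac1{B\sigma}\Bigr\rfloor\Bigr\},\qquad
    p(e)=\frac1{2\sigma\kappa(e)}+\frac1{2|C|}.
\]
Since $\kappa(e)\ge Bw$, we have $\sigma\le1/B$ and $\phi\ge1$. Call $\phi$ the
\emph{weight} of $C$ and of each of its arcs, and insert $\phi$ copies of every
arc of $C$. From now on $\kappa(e)$ denotes the value at the arrival of the
cycle containing $e$. An unmarked arc $e$ is picked with probability at least
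\begin{equation}\label{eq:pick}
    \frac14\max\Bigl\{\frac{B\phi}{\kappa(e)},\frac1w\Bigr\}.
\end{equation}

\paragraph{Most cycles have full weight.}
We claim that if $\kappa=\kappa(e)<K/2$, then every copy of $e$ is placed in a
forest of index at most $2\kappa$. Let $U$ be the component of $F_{\kappa+1}$
containing the tail of $e$ when $C$ arrives. At that time no forest of index
greater than $\kappa$ has an edge between $U$ and its complement. Every arc $e'$
of $C$ between $U$ and its complement has $\kappa(e')\le\kappa$. So there are at
most $\kappa\sigma$ such arcs, with at most $\phi\kappa\sigma\le\kappa$ copies
in all, including those of $e$. A copy of $e$ passes over a forest of index
greater than $\kappa$ only if that forest contains another of these copies. The
claim follows.

Suppose that $\phi<M$. Then $\sigma>1/(BM)$ and $\phi\sigma\ge1/(2B)$. The arcs
with $\kappa(e)\ge K/2$ contribute at most $2w/K<\sigma/2$ to $\sigma$. By the
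claim, the insertions increase $\sum_j|F_j|/j$ by at least
$\phi\sigma/4\ge1/(8B)$. This sum never exceeds $m(1+\ln K)$. Setting
\[
    \lambda=8B(1+4\ln N)+2,
\]
we see that at most $(\lambda-2)m$ cycles of the group have weight less than
$M$.

\paragraph{Short descriptions of cuts.}
Give an arc $e$ \emph{class} $i$ if $2^i\le\kappa(e)<2^{i+1}$. There are
$J\le5\log N$ classes. A \emph{code of length $s\ge1$} consists of a group,
named by its order of creation, a class $i$, an index $j\le2^i$, and a list of
$s$ edges of $F_j$. Each listed edge is named by its position in the order of
insertion into $F_j$, and comes with a bit declaring one of its ends
\emph{inner}.

When a cycle of that group arrives, the ends of each of its arcs $a\to a'$ of
class $i$ are already joined by a path in $F_j$. The code \emph{flags} this arc
if it is unmarked and the path from $a$ to $a'$ traverses more listed edges
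towards their inner ends than away from them. For a fixed code, the flagged arcs
are thus known before the selector chooses.

There are at most $N^2JK(2N)^s\le N^{9s}$ codes of length $s$. Apply
Lemma~\ref{lem:martingale} to each code, with $a=10s\ln N$ and with $E_t$ the
event that a flagged arc is picked. With probability at least
$1-\sum_{s\ge1}N^{-s}\ge3/4$, every code satisfies
\begin{equation}\label{eq:code}
    \#\{\text{picked flagged arcs}\}\ge\mu/2-10s\ln N,
\end{equation}
where $\mu$ is the sum of the conditional probabilities for that code. Assume
that this holds.

\paragraph{Counting split cycles.}
Fix a group and a set $S$, regarding the unused vertices of $[m]$ as lying
outside $S$. Let $X$ be the total weight of the group's arcs that enter $S$.
Every split cycle has such an arc, so the number of split cycles is at most
\[
    (\lambda-2)m+X/M.
\]
We are done if $X\le2M(b+1)$, so assume otherwise. The marked arcs contribute at
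most $Mb\le X/2$ to $X$. Hence, for some class $i$, the unmarked arcs of class
$i$ that enter $S$ have total weight $X_i\ge X/(2J)$.

A cycle leaves $S$ as often as it enters it. Including the initial stars, the
final forests therefore have at most $M+2X\le3X$ edges between $S$ and its
complement. Some $F_j$ with $j\le2^i$ has $s\le3X/2^i$ such edges. Moreover
$s\ge1$, because $F_j$ connects the ends of an arc entering $S$. Form a code by
listing these edges and declaring their ends in $S$ inner. It flags exactly the
unmarked arcs of class $i$ that enter $S$. By \eqref{eq:pick},
\[
    \mu\ge\frac{BX_i}{8\cdot2^i}\ge\frac{Bs}{48J}\ge40s\ln N
    \qquad\text{and}\qquad
    \mu\ge\frac{X_i}{4wM}\ge\frac{X}{8JwM}.
\]
Now \eqref{eq:code} gives $Y\ge\mu/4$, and so $X/M\le32JwY\le160\,wY\log N$.
\end{proof}

\subsection{Online Clustering}

The next two subsections concern only sets. They involve neither $P$ nor any
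randomness.

\begin{lemma}\label{lem:clustering}
There is $c$ with $1\le c=O(\tau^8)$ for which the following holds. Let
$2\le m\le N$, $0<\varepsilon\le1$ and $cm/\varepsilon\le T\le N^2$. There is a
deterministic procedure that receives at most $T$ nonempty sets, whose union has
at most $m$ elements, and either rejects or labels each set on arrival, so that:
\begin{enumerate}[label=(\roman*)]
\item At most $\varepsilon T$ sets are rejected.
\item If $U_\ell$ is the union of the sets with label $\ell$, then
$\sum_\ell|U_\ell|\le cm$.
\item Let $\mathcal Q$ be any partition of the elements, and let $D$ be the
number of rejected sets that it splits. Then one can choose a part $Q_\ell$ for
each label $\ell$ so that all but at most $cD/\varepsilon$ labelled sets meet
the part chosen for their label.
\end{enumerate}
\end{lemma}

\begin{proof}
Number the elements by first appearance, so that they lie in $[m]$. Write
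$\|\cdot\|$ for total variation distance, measure the entropy $H$ in nats, and
put
\[
    \rho=\frac1{200\tau},\qquad \eta=\frac\rho8,\qquad
    \gamma=\frac{2m\tau}{\eta\varepsilon T},\qquad
    \delta=\frac{\eta^2\varepsilon}{2\tau}.
\]
We take $c\ge2\tau/(\eta\rho)$, which ensures that $\gamma\le\rho$.

\paragraph{Maximum-entropy routing.}
The procedure keeps an undirected multigraph on $[m]$, initially without edges,
with edge lengths $x_e\ge\eta$. A \emph{routing} gives each vertex $u$ a
distribution on simple paths starting at $u$, the trivial path included. It must
respect capacities: for every edge, the expected number of the $m$ paths that
use it is at most $\gamma$. The \emph{value} of a routing is
\[
    \sum_u\bigl(H(\text{endpoint of the path of }u)
        -\E[\text{length of the path of }u]\bigr).
\]
Let $\Phi$ be the maximum value, so $0\le\Phi\le m\tau$.

Given prices $y_e\ge0$, let $d$ be the shortest-path distance for the lengths
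$x_e+y_e$, and put
\[
    Z_u=\sum_z e^{-d(u,z)},\qquad \nu_u(z)=e^{-d(u,z)}/Z_u.
\]
A routing with endpoint distributions $\nu'_u$ has value at most
\begin{equation}\label{eq:dual}
    \gamma\sum_ey_e+\sum_u\bigl(H(\nu'_u)-\E_{z\sim\nu'_u}d(u,z)\bigr)
    =\gamma\sum_ey_e+\sum_u\ln Z_u-\sum_u\KL(\nu'_u\,\|\,\nu_u).
\end{equation}
The same identity shows that $\gamma\sum_ey_e+\sum_u\ln Z_u$ is the Lagrangian
dual function for the capacity constraints. The value is concave, and the
trivial routing satisfies these constraints strictly. By strong duality there
are prices for which the dual function equals $\Phi$. We always use such prices.
Then \eqref{eq:dual} shows that every optimal routing has endpoint distributions
$\nu_u$. Since $Z_u\ge1$,
\begin{equation}\label{eq:short}
    \E_{z\sim\nu_u}d(u,z)=H(\nu_u)-\ln Z_u\le\tau.
\end{equation}
The triangle inequality gives $\nu_v\ge e^{-2d(u,v)}\nu_u$ pointwise, and hence
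\begin{equation}\label{eq:lipschitz}
    \|\nu_u-\nu_v\|\le2d(u,v).
\end{equation}

\begin{modelbox}
\textbf{Processing a set $C$.}
\begin{enumerate}[leftmargin=22pt,itemsep=2pt,topsep=4pt]
\item If $\|\nu_u-\nu_v\|>\rho$ for some $u,v\in C$, reject $C$ and add one such
edge $uv$, with length $\eta$.
\item Otherwise choose a representative $u\in C$ and a label, as described
below. Consider a shortest path for $d$ from $u$ to a random $z\sim\nu_u$.
Increase each $x_e$ by $\delta$ times the probability that this path uses $e$.
\end{enumerate}
In both cases, recompute the prices and the distributions $\nu_u$.
\end{modelbox}

\paragraph{Stability.}
Let $\Phi_t$ and $\nu^t_u$ be the values after $t$ sets. Let $W_t$ be the total
length added in step~2 up to that time, and put $\Psi_t=\Phi_t+\gamma W_t$. By
\eqref{eq:short}, the path in step~2 has at most $\tau/\eta$ edges in
expectation. Thus
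\[
    0\le\Psi_t\le m\tau+\gamma T\delta\tau/\eta=2m\tau.
\]
For $s<t$, an optimal routing at time $s$ is still a routing at time $t$, and
its value has dropped by at most $\gamma(W_t-W_s)$. By \eqref{eq:dual} at time
$t$ and Pinsker's inequality,
\begin{equation}\label{eq:stable}
    \Psi_t-\Psi_s\ge2\sum_u\|\nu^s_u-\nu^t_u\|^2.
\end{equation}
In particular, $\Psi$ is nondecreasing.

\paragraph{Proof of (i).}
Suppose that the $t$-th set is rejected, and let $y$ be the price of the new
edge $uv$ at time $t$. If $y>\eta$, apply \eqref{eq:dual} to the old graph with
the new prices on its edges. Deleting an edge cannot increase any $Z_u$, so
$\Phi_{t-1}\le\Phi_t-\gamma\eta$. If $y\le\eta$, then
$\|\nu^t_u-\nu^t_v\|\le4\eta=\rho/2$ by \eqref{eq:lipschitz}. One of these two
distributions has therefore moved by more than $\rho/4$, and \eqref{eq:stable}
gives $\Psi_t-\Psi_{t-1}\ge\rho^2/8\ge\gamma\eta$. In both cases $\Psi$ grows by
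at least $\gamma\eta$. So there are at most
$2m\tau/(\gamma\eta)=\varepsilon T$ rejections.

\paragraph{Snapshots.}
Each vertex $u$ stores a \emph{snapshot} of $\nu_u$ at time $0$. It takes a new
one whenever $\nu_u$ is at distance more than $\rho$ from its latest snapshot.
Number all snapshots $1,2,\dots$ in order of creation. There are at most
$m(T+1)\le2^{3\tau}$ of them, and we claim that in fact there are only
$O(m\tau^6)$.

The time interval between two consecutive snapshots of $u$ is a disjoint union
of at most $2(\tau+1)$ dyadic intervals $(a2^r,(a+1)2^r]$. Across one of these,
$\nu_u$ moves by more than $\rho/(2\tau+2)$. Different new snapshots yield
different pairs of a vertex and a dyadic interval. For each of the $\tau+1$
values of $r$, the squared movements sum to at most $m\tau$, by
\eqref{eq:stable}. So at most $(\tau+1)m\tau(2\tau+2)^2/\rho^2$ snapshots are
taken after time $0$, which proves the claim.

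\paragraph{Labels.}
Once all the snapshots with numbers in a dyadic interval exist, partition them
into \emph{cells}, in successive layers. At the start of a layer, all snapshots
of the interval that are not yet in cells are available. Choose an available
snapshot, and let $B_j$ be the ball of radius $6\rho j$ around it among the
available snapshots. Take the least $j\ge0$ with $|B_{j+1}|\le2|B_j|$; then
$j\le3\tau$. Make $B_j$ a cell, and make all of $B_{j+1}$ unavailable for the
rest of the layer. Repeat until nothing is available.

Each layer covers at least half of the remaining snapshots, so there are at most
$3\tau+1$ layers. Cells in one layer are more than $6\rho$ apart. Every cell has
diameter at most $36\tau\rho=0.18$.

Suppose that $C$ is to be labelled when $v$ snapshots exist. Its representative
is the vertex of $C$ whose latest snapshot has the smallest number, say $i$. Let
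$I$ be the maximal dyadic subinterval of $(0,v]$ containing $i$. The label of
$C$ consists of $I$ and the cell of $I$ containing $i$.

\paragraph{Proof of (ii).}
Fix a snapshot $j$, and consider the labelled sets that contain its vertex while
it is that vertex's latest snapshot. For such a set, $i\le j\le v$ in the
notation above. The interval $I$ is the left half of a dyadic interval that
extends beyond $v$, and which therefore contains $j$. So there is at most one
possible $I$ of each length.

Snapshot $i$ is within $3\rho$ of snapshot $j$, since the set was not rejected.
For a given $I$, this leaves at most one possible cell in each layer. Hence
snapshot $j$ accounts for at most $(3\tau+1)^2$ labels, and
$\sum_\ell|U_\ell|=O(m\tau^8)$.

\paragraph{Proof of (iii).}
Call a labelled set with representative $u$ \emph{good} if, at its arrival,
$\nu_u$ gives mass more than $3/4$ to the part of $\mathcal Q$ containing $u$.
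For two sets with the same label, these distributions are within
$0.18+2\rho<1/2$ of each other. So the representatives of all good sets with
label $\ell$ lie in one part, which we take as $Q_\ell$. It remains to count the
sets that are not good.

At most $D$ edges ever join different parts. For a set that is not good, the
path in step~2 uses one of them with probability at least $1/4$. By
\eqref{eq:short} and Markov's inequality, it uses an edge with $x_e\ge8\tau$
with probability at most $1/8$. The set therefore adds a total of at least
$\delta/8$ to the lengths of edges that join different parts and have
$x_e<8\tau$. An edge gains at most $\delta\le1$ per step, so it gains at most
$8\tau+1$ in such steps altogether. The number of sets that are not good is at
most
\[
    8(8\tau+1)D/\delta=O(\tau^4D/\varepsilon).\qedhere
\]
\end{proof}

\subsection{Forming the Groups}

A \emph{scheme of capacity $m$} is a deterministic procedure that receives sets
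of size at least two, whose union has at most $m$ elements, and assigns each set
on arrival to one group. Every group has a capacity at most $m$, fixed at its
creation, which bounds the size of the union of its sets.

Let $\lambda$ be as in Lemma~\ref{lem:sampling}. For a linear order $\pi$, the
\emph{gain} of a group of capacity $m'$ is
\[
    \max\Bigl\{0,\ \max_{S\text{ a prefix of }\pi}
      \#\{\text{sets of the group split by }S\}-\lambda m'\Bigr\}.
\]
Let $G(\pi)$ be the total gain of all the groups.

\begin{lemma}\label{lem:groups}
There are $A=2^{O((\log\log N)^3)}$ and a scheme of capacity $N$ such that every
sequence of $T$ sets and every linear order $\pi$ satisfy
\[
    T\le2A\bigl(\lambda N+G(\pi)\bigr).
\]
\end{lemma}

\begin{proof}
Let $I=\lceil\log\log N\rceil$, let $c$ be as in Lemma~\ref{lem:clustering}, and
put
\[
    R_i=2^{2^i},\qquad \varepsilon_i=\tfrac12(4c)^{i-I},\qquad
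    A_0=3,\qquad A_{i+1}=33cA_i/\varepsilon_{i+1}.
\]
Then $A:=A_I=2^{O(I^2\log(4c))}=2^{O((\log\log N)^3)}$. For $0\le i\le I$ and
$2\le m\le N$ we construct a \emph{level-$i$ scheme} of capacity $m$ with the
following property. For every sequence of $T$ sets, every $\pi$, and every
partition of $\pi$ into at most $R_i+2$ intervals, the number of sets split by
the partition is at most
\begin{equation}\label{eq:level}
    \varepsilon_iT+A_i\bigl(\lambda m+G(\pi)\bigr).
\end{equation}
The lemma is the case $i=I$. Indeed, $R_I\ge N$ and $\varepsilon_I=1/2$, and the
partition into singletons splits every set.

The level-$0$ scheme uses a single group, of capacity $m$. A set split by a
partition into four intervals is split by one of three prefixes, and this gives
\eqref{eq:level}.

\paragraph{The scheme at level $i+1$.}
Write $\varepsilon=\varepsilon_{i+1}$, so that $\varepsilon_i=\varepsilon/(4c)$.
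Divide the sequence into blocks of
\[
    T_0=\lceil32cA_i\lambda m/\varepsilon^2\rceil
\]
sets, the last block possibly shorter. We have $T_0\ge4cm/\varepsilon$. Also
$T_0\le N^{1+o(1)}$, so $T_0\le N^2$ when $N_0$ is large. In each block, start
the procedure of Lemma~\ref{lem:clustering} afresh, with parameters $m$,
$\varepsilon/4$ and $T_0$.

Send the rejected sets of the block to a new level-$i$ scheme of capacity $m$.
Send the sets with label $\ell$ to level-$i$ schemes reserved for that label.
The current one has capacity $\min\{m,2^j\}$, where $2^j$ is the least power of
two that is at least the current size of $U_\ell$, the arriving set included.
Start a new one whenever $j$ increases. By Lemma~\ref{lem:clustering}(ii), the
schemes for the labels of one block have total capacity at most $4cm$. The
groups of all these level-$i$ schemes are the groups of the new scheme.

\paragraph{Analysis.}
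Fix $\pi$ and a partition into at most $R_i^2+2$ intervals, which we call
\emph{fine}. Merge runs of at most $R_i$ fine intervals to obtain a partition
$\mathcal Q$ into at most $R_i+2$ intervals. Consider one block. Let $G'$ be the
gain of its scheme for rejected sets and $G''$ the total gain of its other
schemes. By induction, the number $D$ of rejected sets split by $\mathcal Q$
satisfies
\[
    D\le\varepsilon_i\cdot\varepsilon T_0/4+A_i(\lambda m+G').
\]
Choose parts $Q_\ell$ as in Lemma~\ref{lem:clustering}(iii). The sets of the
block that are split by the fine partition are of three kinds.
\begin{itemize}
\item Rejected sets. There are at most $\varepsilon T_0/4$ of these.
\item Labelled sets that miss the part chosen for their label. Their number is
at most
\[
    \frac{4cD}{\varepsilon}\le
    \frac{\varepsilon T_0}4+\frac{4cA_i}\varepsilon(\lambda m+G').
\]
\item Sets with a label $\ell$ that meet $Q_\ell$. Such a set is also split by
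the partition consisting of everything before $Q_\ell$, the fine intervals
inside $Q_\ell$, and everything after $Q_\ell$. This partition has at most
$R_i+2$ intervals. By induction, applied to each scheme of each label, there are
at most $\varepsilon_iT_0+A_i(4c\lambda m+G'')$ such sets.
\end{itemize}
By the choice of $T_0$, the total for the block is at most
\[
    \frac34\varepsilon T_0+\frac{8cA_i\lambda m}\varepsilon
      +\frac{4cA_i}\varepsilon(G'+G'')
    \le\varepsilon T_0+A_{i+1}(G'+G'').
\]
There are at most $T/T_0+1$ blocks, and $\varepsilon T_0\le A_{i+1}\lambda m$.
Summing over the blocks proves \eqref{eq:level} at level $i+1$.
\end{proof}

\subsection{Completing the Proof}\label{sec:finish}

\begin{proof}[Proof of Proposition~\ref{prop:game}]
Fix a longest chain of $P$, with $g$ items, and let $V$ be the set of the other
items. Sorting the items by height divides $P$ into $g$ antichains, of sizes
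$n_1,\dots,n_g$. Listing these antichains in order of height, each in an
arbitrary internal order, gives a linear extension. Thus
$L\ge\prod_in_i!\ge2^{n-g}$, and $|V|\le\log L\le N$.

A presented cycle contains at most one item of the chain. If it contains none,
it is its own \emph{reduced cycle}. If it contains one, say $z$, call its two
arcs $u\to z\to v$ \emph{special}. When $u\ne v$, obtain the reduced cycle by
replacing these two arcs with the marked arc $u\to v$. When $u=v$, there is no
reduced cycle.

The selector assigns the reduced cycles to groups by applying
Lemma~\ref{lem:groups} to their vertex sets, which lie in $V$. In each round it
tosses a fair coin. On heads it picks one of the two special arcs uniformly at
random. On tails it draws an arc of the reduced cycle from the distribution in
Lemma~\ref{lem:sampling}, and picks it if it is unmarked. If the instruction
does not yield an arc, it picks an arbitrary one. Let the game last $T\le N^2$
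rounds.

For a linear extension $\pi$, let $b(\pi)$ be the number of rounds in which
$\pi$ violates a special arc. In each such round, an arc violated by $\pi$ is
picked with probability at least $1/4$. By Lemma~\ref{lem:martingale} and a
union bound, with probability at least $3/4$,
\begin{equation}\label{eq:special}
    b(\pi)\le8k(\pi)+8\ln(4L)\qquad\text{for every linear extension }\pi.
\end{equation}
With probability at least $1/2$, both \eqref{eq:special} and the conclusion of
Lemma~\ref{lem:sampling} hold. Assume that they do.

An arc entering a prefix of $\pi$ is violated by $\pi$. If $\pi$ violates a
marked arc, then it violates one of the corresponding special arcs. Summing
Lemma~\ref{lem:sampling} over the groups therefore gives
\[
    G(\pi)\le2b(\pi)+160\,wk(\pi)\log N.
\]
Every round without a reduced cycle is counted in $b(\pi)$. So, by
Lemma~\ref{lem:groups},
\[
    T\le b(\pi)+2A\bigl(\lambda N+2b(\pi)+160\,wk(\pi)\log N\bigr).
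\]
If $k(\pi)\le(\log L)/w$, then by \eqref{eq:special} the right-hand side is at
most $C A\lambda\log L$, for an absolute constant $C$. Take
$T=\lfloor CA\lambda\log L\rfloor+1$, which is at most $N^2$ when $N_0$ is
large. Then every linear extension has $k(\pi)>(\log L)/w$, as required.
\end{proof}

\section{General Classes of Rankings}\label{sec:classes}

We now prove Theorem~\ref{thm:separation}. Let $r$ be a large even integer, and
put
\[
    h=r^2,\qquad T=h^3/4,\qquad a=\lceil3r\ln h\rceil.
\]
Call a pair $(j,y)\in[h]\times[r]$ a \emph{type}, and call $j$ its
\emph{family}. Given functions $f_1,\dots,f_T:[h]\to[r]$, say that $(j,y)$ is
\emph{frozen at $t$} if $f_t(j)=y$. We choose these functions so that:
\begin{itemize}
\item[$(*)$] For any $a$ types from distinct families, there are at most $h$
indices $t$ at which none of them is frozen.
\end{itemize}
Independent uniformly random functions satisfy $(*)$ with positive probability.
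Indeed, for fixed types, a given index freezes none of them with probability
$(1-1/r)^a\le h^{-3}$. So $h$ such indices exist with probability at most
$\binom Th h^{-3h}\le4^{-h}$, while the number of choices of types is at most
$(hr)^a=e^{o(h)}$.

The items form $T$ disjoint directed cycles of length $2h$, so there are $h^4/2$
items. Name the arcs of each cycle by the pairs $(j,s)\in[h]\times\{0,1\}$. To
\emph{cut} a cycle at an arc is to order its items along the path obtained by
deleting that arc. This order violates no other arc of the cycle.

A ranking in $\mathcal H$ is specified by a type $(j,y)$ and a set
$X\subseteq[T]$ of at most $h^2$ indices at which this type is not frozen. It
lists the cycles in the order $1,\dots,T$. It cuts cycle $t$ at $(j,1)$ if
$t\in X$, and at $(j,0)$ otherwise.

\subsection{The Upper Bounds}

In both upper bounds, every query lists the cycles in order and cuts each one at
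some arc. A truthful counterexample then lies within one cycle and
\emph{refutes} the cut proposed for that cycle.

\paragraph{Many lies.}
Use weighted majority \cite{LW}, starting with unit weights on $\mathcal H$. In
each cycle propose the cut of largest total weight, which has at least a
$1/(2h)$ fraction of the weight. After a counterexample within a cycle, halve
the weights of the rankings that use the proposed cut there. Counterexamples
between cycles are lies, and are ignored. Each update multiplies the total
weight by at most $1-1/(4h)$, and the weight of the target is halved only after
a lie. Hence $Q(\mathcal H,k)=O(h(\log|\mathcal H|+k))$, which gives the claimed
bound as $k\to\infty$.

\paragraph{No lies.}
Call $(j,y)$ \emph{alive} until the cut $(j,0)$ is refuted in a cycle at which
$(j,y)$ is frozen. The type of the target always stays alive.

The first phase lasts while at least $a$ families have a living type. In a cycle
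at which some living type $(j,y)$ is frozen, propose $(j,0)$. A counterexample
there kills a type, so this happens at most $hr$ times. In every other cycle
propose any unrefuted cut. A cycle of this second kind remains so. By $(*)$,
applied at the last query of the phase, there are at most $h$ such cycles, and
each receives at most $2h$ counterexamples.

In the second phase, try the fewer than $a$ remaining families in turn. For
family $j$, propose $(j,0)$ in each cycle unless it has been refuted there, and
propose $(j,1)$ otherwise. Abandon $j$ when both cuts have been refuted in one
cycle, or when $(j,0)$ has been refuted in more than $h^2$ cycles. Each family
takes at most $h^2+1$ counterexamples, and the family of the target is never
abandoned. Thus
\[
    Q(\mathcal H,0)\le hr+2h^2+a(h^2+1)+1=O(h^{5/2}\log h).
\]

\subsection{The Lower Bound}

Fix a deterministic learner. In round $t=1,\dots,T$, return an arc of cycle $t$
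that is violated by the query. For a type $(j,y)$, consider the rounds in which
the arc $(j,0)$ was returned. Let $F$ consist of those at which the type is
frozen, and let $X$ consist of the others.

Fewer than a quarter of the families have their arc $(j,0)$ returned more than
$4T/h=h^2$ times. Each round belongs to the set $F$ of at most one type, so
fewer than a quarter of the types have $|F|>4T/(hr)=h^{3/2}$. Hence some type
has both $|X|\le h^2$ and $|F|\le h^{3/2}$.

This type and the set $X$ specify a ranking in $\mathcal H$. It violates the arc
returned in round $t$ exactly when $t\in F$. So the oracle has given $T$
counterexamples with at most $h^{3/2}$ lies, and
$Q(\mathcal H,h^{3/2})\ge h^3/4$. This completes the proof of
Theorem~\ref{thm:separation}.\qed

\section{Open Questions and Future Directions}\label{sec:open}

\paragraph{The remaining factor.}
Is $Q(P,k)=\Theta(\log L+wk)$? We do not know this even for disjoint chains of
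equal length. Lemma~\ref{lem:sampling} loses only logarithmic factors, so a
polylogarithmic value of $A$ in Lemma~\ref{lem:groups} would give a
polylogarithmic value of $q$. That is a question about online grouping of sets,
with no lies or partial orders in it.

\paragraph{Efficient learners.}
The selector is explicit, but turning it into a learner requires solving a game
of exponential size. It would be useful to attain Theorem~\ref{thm:main} in
polynomial time.

\paragraph{Which classes are additive?}
The costs of information and of lies nearly add for the linear extensions of a
partial order, and they do not add for the class in Section~\ref{sec:classes}.
It remains to find a structural property that separates the two cases. One may
also ask whether Theorem~\ref{thm:separation} holds for randomized learners when
the target is fixed in advance.

\end{document}
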